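\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sprod}[2]{\langle#1,#2\rangle}
\newcommand{\gsig}{\gamma_{\mathrm{sig}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Walsh--Hadamard Linear CDEs:\\ A Single Ring Theorem and Growth on Long Sequences}
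\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work determines the spectrum of a Walsh--Hadamard structured linear controlled differential equation (WH-SLiCE) at initialisation. Its state-transition matrix is $HD$, where $H$ is a fixed $N\times N$ Walsh--Hadamard matrix and $D$ is diagonal with independent real entries. For entries with a bounded symmetric density and $2+\epsilon$ moments, we prove that $HD$ obeys the single ring theorem, although it contains only $N$ random numbers. The eigenvalues converge to an explicit rotation-invariant law, and the spectral radius converges to the standard deviation of the entries, even when the operator norm diverges. The limit is the circular law exactly when the entries are semicircular. The main tool is an inequality that bounds every minor of a complex symmetric matrix by its principal minors. For time-varying inputs, we show that the signature predicts the mean energy of the hidden state up to sequence lengths polynomial in $N$. As $N\to\infty$, the growth rate of the signature also bounds the top Lyapunov exponent for every bounded stationary ergodic input, with equality for constant inputs.
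\end{abstract}

\section{Introduction}

The eigenvalues of a linear recurrence decide which parts of the hidden state persist, decay, or explode, and placing them well is central to initialising such models~\cite{orvieto}. For a diagonal matrix they are the parameters themselves. For a dense Gaussian matrix they fill a disc uniformly, by the circular law~\cite{bc}.

Walker et al.~\cite{slice} proposed a structure to which neither description applies. A WH-SLiCE has state-transition matrices $A^i=HD^i$, with $H$ a normalised Walsh--Hadamard matrix and $D^i$ diagonal. They proved that it has maximal probabilistic expressivity, by showing that products of a fixed length are asymptotically orthonormal, as they are for dense Gaussian matrices~\cite{cirone24}. In their experiments, however, the diagonal had to be confined to $[-1,1]$ because of convergence problems, and the model did poorly on longer sequences. They remark that the law of the diagonal can be used to control the eigenvalues, but do not identify them.

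We ask what the eigenvalues of $HD$ are, and how fast the hidden state grows when the sequence is long compared with the width. Products of a fixed length answer neither question. The matrix $HD$ is not normal, and for non-normal matrices the limits of all moments determine neither the eigenvalue distribution nor the spectral radius~\cite[Example 1.2]{bc}.

\paragraph{Contributions}
\begin{enumerate}
\item A single ring theorem is proved for $HD$, covering the eigenvalue distribution and both edges of the ring (Theorem~\ref{thm:ring}). It gives an explicit map from the law of the diagonal to the spectrum.
\item The small singular values of any complex symmetric matrix are controlled using randomness on the diagonal alone (Theorem~\ref{thm:small}). This rests on a deterministic inequality for principal minors (Theorem~\ref{thm:minors}).
\item The infinite-width formula for the mean energy of the hidden state is extended to lengths polynomial in the width (Theorem~\ref{thm:energy}). This yields a bound on the growth rate when the length tends to infinity before the width (Theorem~\ref{thm:growth}).
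\item The damping needed for stability under a constant input is identified exactly (Corollary~\ref{cor:stable}). Without damping, a stable $HD$ has only $\mathcal{O}(\sqrt N)$ eigenvalues comparable to its norm, however $D$ is chosen (Proposition~\ref{prop:trained}).
\end{enumerate}

\paragraph{Related work}

The single ring theorem concerns $UD$ with $U$ Haar distributed. It was predicted by Feinberg and Zee~\cite{fz} and proved by Guionnet, Krishnapur, and Zeitouni~\cite{gkz}, with hypotheses later removed in~\cite{rv,hz}. The edges were treated in~\cite{gz,bg}, and the limit law was computed in~\cite{hl,hs}. These convergence proofs use the invariance of a matrix with order $N^2$ random parameters. Regularisation by Gaussian noise~\cite{sniady} and recent results on polynomials in Ginibre matrices~\cite{han} also use order $N^2$ random variables. Mukherjee~\cite{mukherjee} drew attention to the question of a circular law with only $\mathcal{O}(N)$ randomness, for a different ensemble.

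Tulino et al.~\cite{tulino} and Anderson and Farrell~\cite{af} showed that Fourier and Hadamard matrices make random diagonal matrices asymptotically free. Such results describe moments, and hence singular values and Hermitian polynomials. Lemma~\ref{lem:sv} below is a variant of them. To our knowledge, convergence of the eigenvalue distribution and of the spectral radius of $HD$ has not been shown before.

On the dynamical side, wide random controlled networks converge to signature kernels~\cite{cirone23}. The estimate for WH-SLiCEs in~\cite[Appendix B.3]{slice} uses the graph expansions of~\cite{graphs}. Its error grows factorially in the word length, so it is informative up to lengths of order $\log N/\log\log N$. For dense Gaussian recurrences with a single transition matrix, Seleznova~\cite{seleznova} showed that infinite-width predictions last until lengths of order $\sqrt N$. Our long-sequence estimate combines a graph expansion with the high-moment approach to spectral radii of Geman~\cite{geman} and Bai and Yin~\cite{baiyin}.

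\section{Background}

\subsection{Walsh--Hadamard SLiCEs}

Write $N$ for the hidden dimension and $d$ for the number of input channels. Throughout, $H\in\R^{N\times N}$ is deterministic and satisfies
\begin{equation}\label{eq:H}
H=H^\top,\qquad H^2=I,\qquad H_{st}=\pm N^{-1/2}.
\end{equation}
The normalised Walsh--Hadamard matrices are the main example. Limits are taken along any sequence of such matrices with $N\to\infty$ and $d$ fixed.

Let $\Delta_s=(\Delta^1_s,\dots,\Delta^d_s)\in\R^d$ collect the $s$th diagonal entries of $D^1,\dots,D^d$. For $x\in\R^d$, put $D(x)=\sum_ix^iD^i=\diag(\sprod{x}{\Delta_s})_{s\le N}$. A WH-SLiCE solves $\mathrm dh=\sum_iHD^ih\,\mathrm d\omega^i$. We study its generators $HD$ and the recurrence
\begin{equation}\label{eq:rec}
h_n=\Phi_nh_0,\qquad \Phi_n=\bigl(c_nI+HD(x_n)\bigr)\cdots\bigl(c_1I+HD(x_1)\bigr),
\end{equation}
with $c_t\in\R$ and $x_t\in\R^d$. Taking $c_t=1$ and $x_t$ the increments of $\omega$ gives the first-order scheme implemented in~\cite{slice}. Taking $|c_t|<1$ adds damping. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\rho$ is the spectral radius.

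\subsection{Discrete signatures}

The discrete signature of the input on the window $(a,b]$ is
\begin{equation}
S_{(a,b]}=(c_{a+1}+x_{a+1})\otimes\cdots\otimes(c_b+x_b)\in\bigoplus_{k\ge0}(\R^d)^{\otimes k},\qquad S_{(a,a]}=1.
\end{equation}
Its component at level $k$ is
\begin{equation}\label{eq:level}
S^k_{(a,b]}=\sum_{a<t_1<\dots<t_k\le b}\Bigl(\prod_{t\in(a,b]\setminus\{t_1,\dots,t_k\}}c_t\Bigr)\,x_{t_1}\otimes\cdots\otimes x_{t_k}.
\end{equation}
Each level carries the Euclidean norm, and $\norm{S}^2=\sum_k\norm{S^k}^2$. When $c_t=1$, this is the discrete signature kernel of the input with itself~\cite{kiraly}.

\subsection{The ring law}

\begin{definition}[Ring law]
Let $\Delta$ be a real random variable with a density and finite variance. Put
\begin{equation}
r_-=(\E\Delta^{-2})^{-1/2},\qquad r_+=(\E\Delta^2)^{1/2},
\end{equation}
with $r_-=0$ if $\E\Delta^{-2}=\infty$. For $v>0$, put
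\begin{equation}\label{eq:ring}
F(v)=\E\,\frac{v^2}{\Delta^2+v^2},\qquad r(v)^2=v^2\,\frac{1-F(v)}{F(v)}.
\end{equation}
The ring law $\mu_\Delta$ is the rotation-invariant probability measure on $\C$ with $\mu_\Delta\{|z|\le r(v)\}=F(v)$ for all $v>0$.
\end{definition}

The function $F$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and $r$ is an increasing bijection onto $(r_-,r_+)$~\cite[Lemma 3.4]{zhong}. Hence $\mu_\Delta$ is well defined, has no atom at zero, and has support $\{r_-\le|z|\le r_+\}$. It is the law of Haagerup and Larsen~\cite{hl}.

\section{Spectrum}

\subsection{Introduction}

In this section $D=\diag(\Delta_1,\dots,\Delta_N)$, where $\Delta_1,\Delta_2,\dots$ are independent copies of a real random variable $\Delta$. This covers each $D^i$, and also $D(x)$ for any fixed input $x\ne0$. For a matrix $A$ with eigenvalues $\lambda_j$, let $\mu_A=N^{-1}\sum_j\delta_{\lambda_j}$. The results are proved in Appendices~\ref{app:small} and~\ref{app:ring}.

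\subsection{A single ring theorem}

\begin{theorem}\label{thm:ring}
Let $\Delta$ have a bounded symmetric density and finite variance, and let $\lambda_j$ be the eigenvalues of $HD$.
\begin{enumerate}
\item[(i)] Almost surely, $\mu_{HD}\to\mu_\Delta$ weakly.
\item[(ii)] If $\E|\Delta|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then $\max_j|\lambda_j|\to r_+$ in probability.
\item[(iii)] If $r_-=0$, or if $\E|\Delta|^{-2-\epsilon}<\infty$ for some $\epsilon>0$, then $\min_j|\lambda_j|\to r_-$ in probability.
\end{enumerate}
\end{theorem}

No random permutations or complex phases are added to the model. For the standard Gaussian diagonal analysed in~\cite{slice}, the theorem gives $\rho(HD)\to1$, whereas $\norm{HD}=\max_s|\Delta_s|\sim\sqrt{2\log N}$.

\subsection{Choosing the initialisation}

The infinite-width kernel depends on $\Delta$ only through its variance. In contrast, the spectrum depends on its whole law.

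\begin{corollary}\label{cor:shape}
Let $\Delta$ have a bounded symmetric density $f$ and unit variance.
\begin{enumerate}
\item[(i)] The measure $\mu_\Delta$ determines the law of $\Delta$. In particular, $HD$ obeys the circular law if and only if $\Delta$ has the semicircle law on $[-2,2]$.
\item[(ii)] If $f$ is continuous and positive at $0$, then $\mu_\Delta\{|z|\le r\}\sim\pi^2f(0)^2r^2$ as $r\downarrow0$.
\item[(iii)] If $\E\Delta^4<\infty$, then $\mu_\Delta\{|z|>r\}\sim(1-r^2)/(\E\Delta^4-1)$ as $r\uparrow1$.
\end{enumerate}
\end{corollary}

Table~\ref{tab:laws} compares three choices. Near the edge of the spectrum, a Gaussian WH-SLiCE has half as many eigenvalues as a dense Gaussian model. A semicircular diagonal reproduces the limiting spectrum of the dense model exactly.

\begin{table}[h]
\caption{\textbf{Limiting spectrum of $HD$ for three initialisations.} Densities are relative to the uniform law on the disc of radius $r_+$.}
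\label{tab:laws}
\centering
\small
\begin{tabular}{lcccc}
\toprule
\textbf{Law of $\Delta$} & \textbf{Operator norm} & \textbf{Spectral radius} & \textbf{Density at $0$} & \textbf{Density at edge}\\
\midrule
Standard Gaussian & $\sim\sqrt{2\log N}$ & $1$ & $\pi/2$ & $1/2$\\
Uniform on $[-1,1]$ & $1$ & $1/\sqrt3$ & $\pi^2/12$ & $5/4$\\
Semicircle on $[-2,2]$ & $2$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Small singular values}

To pass from moments to eigenvalues, one must control the small singular values of $HD-zI=H(D-zH)$. The matrix $D-zH$ is not Hermitian when $z\notin\R$, but it does equal its transpose. Randomness on the diagonal gives good bounds on the principal minors of its inverse, whereas singular values depend on all the minors. The following inequality connects the two. Write $G_{S,T}$ for the submatrix with rows $S$ and columns $T$, put $G_R=G_{R,R}$, and let the empty determinant equal $1$.

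\begin{theorem}\label{thm:minors}
If $G\in\C^{n\times n}$ and $G=G^\top$, then
\begin{equation}
\sum_{|S|=|T|}|\det G_{S,T}|^2=\det(I+G^*G)\le2^n\sum_{R\subseteq\{1,\dots,n\}}|\det G_R|^2.
\end{equation}
\end{theorem}

An exponential factor is necessary, as the ratio of the two sums is $2^{n/2}$ for a direct sum of copies of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Mehrmann and Poloni~\cite{mp} showed that after pivoting on a largest principal minor, a symmetric matrix has bounded entries. Applying Hadamard's determinant inequality to this loses a factor $n^{\mathcal{O}(n)}$, which is too large for our purpose. Our proof instead uses an antiunitary symmetry to fix the signs of certain determinants, an idea familiar from fermionic Monte Carlo methods~\cite{wz}.

\begin{theorem}\label{thm:small}
Let $B\in\C^{N\times N}$ be deterministic with $B=B^\top$. Let $D$ be diagonal, with independent real entries whose densities are at most $f_*$, and put $C_*=1+4f_*$. Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $B+D$. For $1\le k\le N/2$, with probability at least $1-e^{-k}$,
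\begin{equation}
\sum_{i=1}^k\log^+\frac1{\sigma_i}\le5k\log\frac{5C_*N}{k}.
\end{equation}
\end{theorem}

The bound is uniform in $B$, and it fails without symmetry. If $B$ is twice a nilpotent Jordan block and $\norm D\le1$, then $\sigma_1\le2^{1-N}$.

\section{Long sequences}

\subsection{Introduction}

We now turn to the recurrence~\eqref{eq:rec} with a time-varying input. The same weights are used at every step, so the factors of $\Phi_n$ are strongly dependent. If $h_0$ is an independent standard Gaussian vector, the mean energy per coordinate is $N^{-1}\E|h_n|^2=N^{-1}\E\norm{\Phi_n}_F^2$. Theorems~\ref{thm:energy} and~\ref{thm:growth} require no density and are proved in Appendix~\ref{app:long}.

\subsection{Polynomial lengths}

\begin{theorem}\label{thm:energy}
Let $\Delta_1,\dots,\Delta_N\in\R^d$ be independent and identically distributed, with mean zero, identity covariance, and $|\Delta_s|\le L$. Fix an input of length $n\ge1$ and constants $K\ge1$, $\gamma>0$ such that
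\begin{equation}\label{eq:window}
\norm{S_{(a,b]}}\le K\gamma^{b-a}\qquad\text{for all }0\le a\le b\le n.
\end{equation}
If $\delta:=(4Kn)^{202}(L^2/N)^{1/64}\le1/2$, then
\begin{equation}
\Bigl|\frac1N\E\norm{\Phi_n}_F^2-\norm{S_{(0,n]}}^2\Bigr|\le\delta\,\gamma^{2n}.
\end{equation}
\end{theorem}

The exponents have not been optimised. What matters below is that $\delta$ is polynomial in $n$, so $n$ can be taken much larger than $\log N$.

\subsection{Infinite lengths}

Let $(c_t,x_t)_{t\ge1}$ be a bounded stationary ergodic process, independent of the weights. By Kingman's theorem~\cite{kingman}, the limits
\begin{equation}
\gamma_N=\lim_{n\to\infty}\norm{\Phi_n}^{1/n},\qquad \gsig=\lim_{n\to\infty}\norm{S_{(0,n]}}^{1/n}
\end{equation}
exist almost surely. The first depends only on the weights, and $\log\gamma_N$ is the top Lyapunov exponent. The second is deterministic.

\begin{theorem}\label{thm:growth}
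Let the $\Delta^i_s$ be independent copies of a symmetric random variable with unit variance and a finite moment of order $2+\epsilon$, where $\epsilon>0$. Then, for every $\gamma>\gsig$,
\begin{equation}
\lim_{N\to\infty}\Prob\{\gamma_N>\gamma\}=0.
\end{equation}
\end{theorem}

For a constant input $(c,x)$, the binomial theorem gives $\gsig=|c|+|x|$, and Corollary~\ref{cor:stable} below shows that $\gamma_N\to\gsig$ when the weights have a bounded density. For constant $c$ and centred i.i.d.\ inputs, the terms of~\eqref{eq:level} are orthogonal in $L^2$. Hence $\E\norm{S_{(0,n]}}^2=(c^2+\E|x_1|^2)^n$, and a wide model is stable with high probability whenever $c^2+\E|x_1|^2<1$.

\subsection{Stability}

\begin{corollary}\label{cor:stable}
In the setting of Theorem~\ref{thm:ring}(ii), the fraction of eigenvalues of $HD$ with positive real part tends to $1/2$. For $c\in\R$, in probability,
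\begin{equation}
\max_j\re\lambda_j\to r_+,\qquad\rho(\exp(HD))\to e^{r_+},\qquad\rho(cI+HD)\to|c|+r_+.
\end{equation}
\end{corollary}

\begin{proof}
The law $\mu_\Delta$ gives mass $1/2$ to each of the two open half-planes $\{\pm\re z>0\}$, and its support contains $\pm r_+$. Theorem~\ref{thm:ring}(i) therefore gives the fraction and the lower bounds. Part (ii) gives the upper bounds.
\end{proof}

Thus $HD-\beta I$ is stable with high probability if $\beta>r_+$, and unstable if $\beta<r_+$. Confining the diagonal to $[-1,1]$ reduces $r_+$, but half of the modes still expand. Dense, block-diagonal, and diagonal-plus-low-rank models can learn to damp every mode, since their structures contain $-I$. The Walsh--Hadamard structure cannot damp every mode at a rate comparable to its norm.

\begin{proposition}\label{prop:trained}
Let $D$ be any real diagonal matrix. If no eigenvalue $\lambda_j$ of $HD$ has positive real part, then $\sum_j|\lambda_j|^2\le2\sqrt N\norm D^2$.
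\end{proposition}

\begin{proof}
By~\eqref{eq:H}, $\sum_j\lambda_j^2=\tr\bigl((HD)^2\bigr)=(\tr D)^2/N\ge0$, so $\sum_j(\im\lambda_j)^2\le\sum_j(\re\lambda_j)^2$. The real parts lie in $[-\norm D,0]$, so $\sum_j(\re\lambda_j)^2\le\norm D\,|\tr(HD)|\le\sqrt N\norm D^2$.
\end{proof}

\section{Limitations and Future Work}

The proof of Theorem~\ref{thm:ring}(i) uses both the symmetry of $H$ and a density for the weights. We have not proved convergence of the eigenvalue distribution for general discrete weights or non-symmetric Hadamard matrices. For time-varying inputs, our results concern the first-order scheme~\eqref{eq:rec}, and Theorem~\ref{thm:growth} is only an upper bound. Whether $\gamma_N\to\gsig$ for every bounded stationary ergodic input is left open, as is the largest power of $N$ for which Theorem~\ref{thm:energy} holds.

The constants in Theorem~\ref{thm:energy} give no numerical guarantee at practical widths, and we have run no experiments. Proposition~\ref{prop:trained} is consistent with the difficulties reported in~\cite{slice} and suggests adding a scalar damping term, but it does not establish their cause.

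\section{Conclusion}

A fixed Walsh--Hadamard matrix can replace the Haar matrix in the single ring theorem when the diagonal is random with a bounded symmetric density. The spectrum of a WH-SLiCE can therefore be designed through~\eqref{eq:ring}, and a semicircular diagonal gives the circular law with $N$ random parameters. The signature controls the growth of the hidden state far beyond the fixed lengths needed for expressivity, and gives the exact stability threshold for constant inputs.

\appendix

\section{Small Singular Values}\label{app:small}

\subsection{Principal minors}

\begin{proof}[Proof of Theorem~\ref{thm:minors}]
Put
\begin{equation}
V=\begin{pmatrix}I\\G\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad P=V(V^*V)^{-1}V^*,\qquad Q=I-2P.
\end{equation}
For $T\subseteq\{1,\dots,2n\}$, let $V[T]$ consist of the rows of $V$ indexed by $T$. Up to sign, the maximal minors of $V$ are exactly the minors of $G$. The Cauchy--Binet formula applied to $V^*V=I+G^*G$ gives the stated identity.

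Symmetry gives $V^\top JV=G-G^\top=0$, and so $V^*J\overline V=0$. The range of $J\overline V$ has dimension $n$, so it is the orthogonal complement of the range of $V$. Therefore $J\overline PJ^\top=I-P$, or equivalently $J\overline QJ^\top=-Q$.

For $A\subseteq\{1,\dots,n\}$, let $\hat A=A\cup(n+A)$. The matrix $J$ preserves the coordinate subspaces indexed by $\hat A$ and by its complement. Hence
\begin{equation}
J_{\hat A}\,\overline{Q_{\hat A}}\,J_{\hat A}^\top=-Q_{\hat A}.
\end{equation}
Since $Q_{\hat A}$ is Hermitian and $J_{\hat A}$ is orthogonal, the $2|A|$ eigenvalues of $Q_{\hat A}$ are real and symmetric about zero. It follows that
\begin{equation}\label{eq:sign}
(-1)^{|A|}\det Q_{\hat A}\ge0.
\end{equation}

Let $E_A$ be the diagonal matrix with entries $-1$ on $\hat A$ and $1$ elsewhere. Then $V^*E_AV=V^*V-2V[\hat A]^*V[\hat A]$. Computing its determinant first by the identity $\det(I-XY)=\det(I-YX)$ and then by Cauchy--Binet gives
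\begin{equation}
\det(V^*V)\det Q_{\hat A}=\det(V^*E_AV)=\sum_{|T|=n}(-1)^{|T\cap\hat A|}\,|\det V[T]|^2.
\end{equation}
Multiply by $(-1)^{|A|}$ and sum over $A$. The coefficient of $|\det V[T]|^2$ becomes
\begin{equation}
\prod_{i=1}^n\bigl(1-(-1)^{|T\cap\{i,n+i\}|}\bigr).
\end{equation}
This is $2^n$ if $T$ contains exactly one element of each set $\{i,n+i\}$, and zero otherwise. The surviving sets are $T=(\{1,\dots,n\}\setminus R)\cup(n+R)$, for which $|\det V[T]|=|\det G_R|$. Using~\eqref{eq:sign},
\begin{equation}
2^n\sum_R|\det G_R|^2=\det(I+G^*G)\sum_A|\det Q_{\hat A}|.
\end{equation}
The term $A=\emptyset$ in the last sum equals $1$.
\end{proof}

\subsection{Averaging over the diagonal}

The first step below is a fractional moment bound of the kind used for random Schr\"odinger operators~\cite{am}. Determinants of blocks of the resolvent appear in that setting in~\cite{minami}.

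\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $M=B+D$, and let $\Delta_s$ denote the entries of $D$. Every principal minor of $M$ is a non-zero polynomial in these entries, so almost surely none vanishes. Put $G=M^{-1}$, which is complex symmetric.

\emph{Step 1: principal minors.} For every $w\in\C$,
\begin{equation}
\E|\Delta_s-w|^{-1/2}\le\E|\Delta_s-\re w|^{-1/2}\le1+f_*\int_{-1}^1|y|^{-1/2}\,\mathrm dy=C_*.
\end{equation}
Fix a set $R$ and condition on the entries of $D$ outside $R$. The Schur complement formula gives $G_R=(D_R+\Sigma)^{-1}$, where $\Sigma$ is now fixed. For $s\in R$ and $R'=R\setminus\{s\}$, a second Schur complement gives
\begin{equation}
\det(D_R+\Sigma)=(\Delta_s-w)\det(D_{R'}+\Sigma_{R'}),
\end{equation}
where $w$ does not depend on $\Delta_s$. Integrating out $\Delta_s$ and repeating,
\begin{equation}\label{eq:frac}
\E|\det G_R|^{1/2}\le C_*^{|R|}.
\end{equation}

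\emph{Step 2: singular values.} Let $Y=\prod_{i\le k}\max(1,\sigma_i^{-1})$. Then $Y=\prod_{i\le j}\sigma_i^{-1}$ for some $0\le j\le k$. This is the operator norm of the $j$th exterior power of $G$, a square matrix of order $\binom Nj\le\binom Nk$ whose entries are the minors of size $j$. Each such minor $\det G_{S,T}$ is a minor of the symmetric matrix $G_{S\cup T}$, which has order at most $2k$. Theorem~\ref{thm:minors} gives
\begin{equation}
Y\le\binom Nk2^k\Bigl(\sum_{|R|\le2k}|\det G_R|^2\Bigr)^{1/2}.
\end{equation}
Take square roots and use $(\sum a_R^2)^{1/4}\le\sum a_R^{1/2}$. There are at most $(eN/2k)^{2k}$ sets $R$, so~\eqref{eq:frac} yields
\begin{equation}
\E Y^{1/2}\le\Bigl(\frac{2eN}k\Bigr)^{k/2}\Bigl(\frac{eC_*N}{2k}\Bigr)^{2k}\le\Bigl(\frac{eC_*N}k\Bigr)^{5k/2}.
\end{equation}
By Markov's inequality, $Y\le e^{2k}(eC_*N/k)^{5k}$ with probability at least $1-e^{-k}$. The result follows from $e^{7/5}<5$.
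\end{proof}

\section{Long Sequences}\label{app:long}

\subsection{Introduction}

We first prove Theorem~\ref{thm:energy}. Dividing every $(c_t,x_t)$ by $\gamma$, we may take $\gamma=1$. Windows of length one in~\eqref{eq:window} then give $|x_t|\le K$. The hypotheses also force $1\le L\le\sqrt N$. Put $\theta=(L^2/N)^{1/64}$.

Since $H$ is orthogonal, $\norm{\Phi_n}_F=\norm{\Phi_nH}_F$. Expanding the product,
\begin{equation}
(\Phi_nH)_{uv}=\sum_{k=0}^n\sum_{s_1,\dots,s_k}H_{us_k}H_{s_ks_{k-1}}\cdots H_{s_1v}\,\sprod{S^k_{(0,n]}}{\Delta_{s_1}\otimes\cdots\otimes\Delta_{s_k}},
\end{equation}
where the product of entries is $H_{uv}$ when $k=0$.

Square this and sum over $u$ and $v$. A term with levels $k$ and $l$ is indexed by a cycle with positions $0,1,\dots,q+1$, where $q=k+l$ and $q+2$ is identified with $0$. The \emph{end} positions $0$ and $k+1$ carry the indices $v$ and $u$. Every other position $j$ is \emph{interior}. It carries an index $s_j$, a time $t_j$ from~\eqref{eq:level}, and the factor $\sprod{x_{t_j}}{\Delta_{s_j}}$. The times satisfy $t_1<\dots<t_k$ and $t_{k+2}>\dots>t_{q+1}$.

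Apply the moment--cumulant formula to these factors. A joint cumulant $\kappa$ vanishes unless all its indices agree, and first cumulants vanish. Therefore
\begin{equation}\label{eq:expand}
\E\norm{\Phi_n}_F^2=\sum_{k,l=0}^n\sum_\pi w(\pi)\val(\pi).
\end{equation}
Here $\pi$ runs over the partitions of the positions in which the two ends are singletons and every other block has size at least two. The two factors are
\begin{equation}
\val(\pi)=\sum_{s\text{ constant on blocks}}\ \prod_{j=0}^{q+1}H_{s_js_{j+1}},\qquad
w(\pi)=\sum_{\mathbf t}c(\mathbf t)\prod_{\text{interior }B\in\pi}\kappa\bigl(\sprod{x_{t_j}}{\Delta_1}:j\in B\bigr),
\end{equation}
where $\mathbf t$ runs over the admissible times and $c(\mathbf t)$ is the product of the two scalar coefficients in~\eqref{eq:level}. Different blocks may receive the same index in $\val(\pi)$.

Let $\Gamma_\pi$ be the multigraph obtained from the cycle by merging the positions in each block. A block of size $p$ has degree $2p$. Call a block a \emph{pair} if it has size two and \emph{large} if it has size at least three. Call an edge \emph{simple} if it is not a loop and no other edge has the same endpoints. Define
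\begin{equation}
\begin{aligned}
g&=\text{the number of positions in large blocks},\\
e&=\text{the number of simple edges with no large endpoint},\\
\beta&=\textstyle\sum_{B\text{ large}}(|B|-2)\ \ge\ g/3.
\end{aligned}
\end{equation}
The \emph{defect} of $\pi$ is $m=g+e$. We show that each unit of defect gains a factor $\theta$ and costs only a fixed power of $Kn$.

\subsection{Cancellation along simple edges}

\begin{lemma}\label{lem:val}
If $\pi$ has defect $m$, then $L^\beta|\val(\pi)|\le N\theta^m$.
\end{lemma}

\begin{proof}
Write $W=\sqrt NH$, which has entries $\pm1$. The partition has $2+(q-\beta)/2$ blocks and there are $q+2$ edges. Bounding each term by its absolute value gives $|\val(\pi)|\le N^{1-\beta/2}$.

To improve this, choose edges greedily from the $e$ simple edges with no large endpoint. After each choice, discard every candidate that meets an endpoint of the chosen edge or a neighbour of such an endpoint. There are at most $8$ of these blocks, and each meets at most $4$ candidates. Hence at least $e/32$ edges are chosen. They are disjoint, and no edge of $\Gamma_\pi$ joins two of them.

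Fix the indices of all blocks that are not endpoints of chosen edges. Up to sign, the remaining sum of products of entries of $W$ factorises over the chosen edges. Each factor has the form $\sum_{s,t}\phi_sW_{st}\psi_t$ with $\phi,\psi\in\{\pm1\}^N$. As in Lindsey's lemma, this is at most $\norm W\,|\phi|\,|\psi|=N^{3/2}$ in absolute value, compared with the termwise bound $N^2$. Therefore
\[
L^\beta|\val(\pi)|\le N(L^2/N)^{\beta/2}N^{-e/64}\le N\theta^{g+e}.\qedhere
\]
\end{proof}

\subsection{Partitions of a given defect}

\begin{lemma}\label{lem:zero}
The partitions of defect zero contribute exactly $N\norm{S_{(0,n]}}^2$ to~\eqref{eq:expand}.
\end{lemma}

\begin{proof}
Suppose there are no large blocks and no simple edges. The two edges at the end $k+1$ are parallel, so $k$ and $k+2$ lie in the same block. That block is either the end $\{0\}$, in which case $k=l=0$, or the pair $\{k,k+2\}$. In the second case its other two edges are parallel, so $k-1$ and $k+3$ lie in the same block. Continuing until $\{0\}$ is reached, we find that $k=l$ and that the pairs are $\{j,2k+2-j\}$ for $1\le j\le k$.

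This partition does have defect zero. It has $k+2$ blocks and $k+1$ double edges, so $\val(\pi)=N$. Its weight is $w(\pi)=\norm{S^k_{(0,n]}}^2$, because $\Delta_1$ has identity covariance. Summing over $k$ completes the proof.
\end{proof}

If $j$ lies in a pair, write $\pi(j)$ for its partner.

\begin{lemma}\label{lem:runs}
Let $\pi$ have defect $m\ge1$. One can mark a set of blocks that includes both ends and all large blocks, and contains at most $40m$ positions, so that the following holds. Call a maximal interval of unmarked positions a run. Then $j\mapsto\pi(j)$ maps each run onto a different run, by a translation or a reflection.
\end{lemma}

\begin{proof}
Call a pair \emph{exposed} if it is adjacent to a block that is not a pair, or if it meets a simple edge. The blocks that are not pairs have total degree $2g+4$, and at most $e$ simple edges join two pairs. Hence there are at most $2g+4+2e=2m+4$ exposed pairs.

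Call a pair $\{j,j'\}$ \emph{short} if $j'-j\in\{1,2\}$. Given a short pair, take the largest $p\ge0$ such that $\{j-i,j'+i\}$ is a pair of $\pi$ for all $0\le i\le p$. We claim that $P=\{j-p,j'+p\}$ is exposed. Its inward edges either form a loop or lead to one common block. Its two outward edges lead to the blocks of $j-p-1$ and $j'+p+1$. If either of these is not a pair, then $P$ is exposed. Otherwise they are distinct, by the maximality of $p$. At least one of them then receives no inward edge, and the edge from $P$ to that block is simple. This proves the claim.

The pair $P$ determines $j+j'$, and hence the short pair. So there are at most $2m+4$ short pairs.

Mark the ends, the large blocks, the exposed pairs, and the short pairs. For every short pair $\{j,j+2\}$, also mark the block of $j+1$. The number of marked positions is at most
\begin{equation}
2+g+6(2m+4)\le13m+26\le40m.
\end{equation}

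Let $\{j,j'\}$ be unmarked. It is neither exposed nor short, so $j\pm1$ and $j'\pm1$ are four distinct positions that lie in other pairs. No edge at $\{j,j'\}$ is simple, so these four positions are paired among themselves. Moreover, $j-1$ is not paired with $j+1$, since otherwise $j$ would be marked. Hence there is a sign $\varepsilon_j$ such that
\begin{equation}
\pi(j+1)=\pi(j)+\varepsilon_j,\qquad\pi(j-1)=\pi(j)-\varepsilon_j.
\end{equation}
If $j+1$ is also unmarked, this forces $\varepsilon_{j+1}=\varepsilon_j$. Thus $\pi$ maps each run into a run by a translation or a reflection. Since $\pi$ is an involution on the unmarked positions, the map is onto.

Finally, a translation of a run onto itself has a fixed point, and a reflection has a fixed point or a short pair at its centre. Neither is possible.
\end{proof}

\begin{lemma}\label{lem:count}
For each $k,l\le n$ and $m\ge1$, there are at most $(128n^3)^{40m}$ partitions of defect $m$. Each satisfies $|w(\pi)|\le(2n^2K^2)^{40m}L^\beta$.
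\end{lemma}

\begin{proof}
Mark $\pi$ as in Lemma~\ref{lem:runs}. For each marked position $j$, record $j$ and the least position in its block. If a run begins at $j+1$, also record $\pi(j+1)$ and whether that run is translated or reflected. Otherwise fill these two fields arbitrarily. The records determine $\pi$. Each takes at most $2(2n+2)^3\le128n^3$ values, and the list can be padded to length $40m$ by repetition. This proves the count.

Next we bound the cumulants. Let $Y_j=\sprod{x_{t_j}}{\Delta_1}$. For a set $C$ of at least two positions, Cauchy--Schwarz gives $|\E\prod_{j\in C}Y_j|\le K^{|C|}L^{|C|-2}$. A cumulant indexed by $B$ is a sum over the partitions $\tau$ of $B$ of products of such moments, with coefficients $\pm(|\tau|-1)!$. Terms with a singleton vanish. The absolute values of the coefficients sum to at most the number of ordered partitions of $B$, which is at most $|B|^{|B|}$. Since $L\ge1$ and $|B|\le2n$,
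\begin{equation}\label{eq:cumulant}
|\kappa(Y_j:j\in B)|\le(2nK)^{|B|}L^{|B|-2}.
\end{equation}
For a pair $\{j,j'\}$, the cumulant is exactly $\sprod{x_{t_j}}{x_{t_{j'}}}$.

In $w(\pi)$, fix the times at the marked interior positions, in at most $n^{40m}$ ways. Give the ends $0$ and $k+1$ the times $0$ and $n+1$. The marked positions cut the cycle into at most $40m$ gaps. Consider a gap with $p\ge0$ unmarked positions, whose bounding times are $a<b$. Summing over its own times, with the factors $c_t$ for the unused times in $(a,b)$, produces the tensor $S^p_{(a,b-1]}$, possibly with its factors reversed. By~\eqref{eq:window}, this tensor has norm at most $K$.

An empty gap contributes a scalar. By Lemma~\ref{lem:runs}, the remaining gaps are matched in twos, and each match contributes the inner product of the two tensors, possibly after one has been reversed. Reversal is an isometry, so by Cauchy--Schwarz the gaps together contribute at most $K^{40m}$. By~\eqref{eq:cumulant}, the marked blocks contribute at most $(2nK)^{40m}L^\beta$. Multiplying the three bounds gives the result.
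\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Insert Lemmas~\ref{lem:val}, \ref{lem:zero}, and~\ref{lem:count} into~\eqref{eq:expand}. Since $256n^5K^2\le(4Kn)^5$ and $(n+1)^2\le(4Kn)^2/4$,
\[
\Bigl|\frac1N\E\norm{\Phi_n}_F^2-\norm{S_{(0,n]}}^2\Bigr|
\le(n+1)^2\sum_{m\ge1}(256n^5K^2)^{40m}\theta^m\le\frac14\sum_{m\ge1}\delta^m\le\delta.\qedhere
\]
\end{proof}

\subsection{The growth rate}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $|S|_1=\sum_k\norm{S^k}$. This norm is submultiplicative, and $\norm S\le|S|_1\le\sqrt{n+1}\,\norm S$ on windows of length $n$. Write $\E_x$ for expectation over the input. Kingman's subadditive ergodic theorem gives the existence of both growth rates, together with
\begin{equation}\label{eq:kingman}
\log\gsig=\inf_n\frac1n\E_x\log|S_{(0,n]}|_1,\qquad\log\gamma_N=\inf_n\frac1n\E_x\log\norm{\Phi_n},
\end{equation}
where $-\infty$ is allowed. Both rates are homogeneous in $(c_t,x_t)$. It therefore suffices to assume $\gsig<1$ and prove that $\log^+\gamma_N\to0$ in probability. Fix $\Lambda\ge1$ with $|c_t|+|x_t|\le\Lambda$.

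\emph{Step 1: windows.} By~\eqref{eq:kingman}, we can choose $\ell$ and $R$ so that the bounded stationary sequence $X_t=\max(\log|S_{(t,t+\ell]}|_1,-R)$ has negative mean. Tile $(a,b]$ by windows of length $\ell$, leaving fewer than $2\ell$ steps uncovered, and average over the $\ell$ possible offsets. This gives
\begin{equation}
\log|S_{(a,b]}|_1\le\frac1\ell\sum_{t=a}^{b-1}X_t+C,
\end{equation}
with $C$ independent of $a$ and $b$. By Birkhoff's theorem, $\max_{b\le n}|\sum_{t<b}(X_t-\E X_0)|=o(n)$ almost surely. Hence, for every $\eta>0$, the event
\begin{equation}
\mathcal E_n=\bigl\{\norm{S_{(a,b]}}\le e^{\eta n}\text{ for all }0\le a\le b\le n\bigr\}
\end{equation}
has probability tending to one as $n\to\infty$.

\emph{Step 2: truncation.} Set to zero every weight whose absolute value exceeds $N^{1/(2+\epsilon)}$. By the moment assumption, the probability that any of the $dN$ weights changes tends to zero. We may therefore work with the truncated weights.

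These are centred by symmetry, and their common standard deviation $\varsigma_N\le1$ tends to one. Divide the weights by $\varsigma_N$ and multiply the $x_t$ by $\varsigma_N$. This leaves $\Phi_n$ unchanged and multiplies level $k$ of every signature by $\varsigma_N^k$, so all upper bounds on signatures are preserved. The weights now satisfy the hypotheses of Theorem~\ref{thm:energy}, with $(L^2/N)^{1/64}\le N^{-\alpha}$ for some $\alpha>0$ and all large $N$.

\emph{Step 3: logarithmic lengths.} Fix $A>0$ and $0<\eta<\alpha/(202A)$, and put $n=\lceil A\log N\rceil$. For an input in $\mathcal E_n$, apply Theorem~\ref{thm:energy} with $\gamma=1$ and $K=e^{\eta n}$. The choice of $\eta$ gives $\delta\to0$, so for large $N$ the mean of $\norm{\Phi_n}^2$ over the weights is at most $2Ne^{2\eta n}$. For any other input, apply the theorem with $\gamma=\Lambda$ and $K=1$ to obtain the bound $2N\Lambda^{2n}$.

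Jensen's inequality gives $\E\log^+Y\le\frac12\log(1+\E Y^2)$ for any $Y\ge0$. Combining this with~\eqref{eq:kingman},
\begin{equation}
\E\log^+\gamma_N\le\frac1n\E\log^+\norm{\Phi_n}\le\frac{\log(3N)}{2n}+\eta+\Prob(\mathcal E_n^c)\log\Lambda.
\end{equation}
The right side tends to $1/(2A)+\eta$. Letting $A\to\infty$ completes the proof.
\end{proof}

\section{The Single Ring}\label{app:ring}

\subsection{Introduction}

Let $\nu_A$ denote the empirical distribution of the singular values of a matrix $A$. For an operator $T$ affiliated with a tracial von Neumann algebra, let $\nu_T$ be the law of $|T|$. We use three published results.

\begin{enumerate}
\item[(F1)] \emph{Hermitisation}~\cite[Lemmas 4.1 and 4.3]{bc}. Let $A_N$ be random matrices and $\nu_z$ deterministic probability measures. Suppose that for almost every $z\in\C$, almost surely, $\nu_{A_N-zI}\to\nu_z$ weakly and $\log$ is uniformly integrable for $(\nu_{A_N-zI})_N$. Then $\mu_{A_N}$ converges weakly almost surely to the unique probability measure $\mu$ with $\int\log|z-w|\,\mathrm d\mu(w)=\int\log y\,\mathrm d\nu_z(y)$ for almost every $z$.
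\item[(F2)] \emph{Products of even elements}~\cite[Lecture 15]{ns}. Let $\mathsf a$ and $\mathsf b$ be free bounded self-adjoint elements with symmetric laws in a tracial $W^*$-probability space. Then $\mathsf{ab}$ is $R$-diagonal. That is, it has the $*$-distribution of $\mathsf u|\mathsf{ab}|$, where $\mathsf u$ is a Haar unitary free from $|\mathsf{ab}|$.
\item[(F3)] \emph{The Brown measure}~\cite{hl,hs}; see~\cite[Theorem 2.2 and its proof]{zhong} for the parametrisation~\eqref{eq:ring}. Let $\Delta$ have a density and finite variance. Let $\mathsf d$ be self-adjoint with the law of $\Delta$, and let $\mathsf u$ be a Haar unitary free from it. Then $\int\log y\,\mathrm d\nu_{\mathsf u|\mathsf d|-z}(y)=\int\log|z-w|\,\mathrm d\mu_\Delta(w)$ for every $z\in\C$.
\end{enumerate}

\subsection{Singular values}

\begin{lemma}\label{lem:sv}
In the setting of Theorem~\ref{thm:ring}, for every $z\in\C$, almost surely $\nu_{HD-zI}\to\nu_{\mathsf u|\mathsf d|-z}$ weakly.
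\end{lemma}

\begin{proof}
Call a bounded measurable function $\phi$ centred if $\E\phi(\Delta)=0$. For centred $\phi_1,\dots,\phi_k$, expand
\begin{equation}
\E\bigl|\tr\bigl(H\phi_1(D)\cdots H\phi_k(D)\bigr)\bigr|^2
\end{equation}
as a sum over $2k$ indices. A term vanishes unless every index value occurs at least twice, which leaves $\mathcal O(N^k)$ terms. Each contains $2k$ entries of $H$ and is $\mathcal O(N^{-k})$. The expectation is therefore bounded, and by Borel--Cantelli the trace divided by $N$ tends to zero almost surely. Also $|N^{-1}\tr H|\le N^{-1/2}$, and $N^{-1}\tr\phi(D)\to0$ almost surely for centred $\phi$.

Consider any word in $H$ and bounded functions of $D$. Using $H^2=I$, centring, and cyclicity of the trace, induction on its length writes its normalised trace as a constant plus a linear combination of the normalised traces just considered. Let $\mathsf h$ be a self-adjoint unitary of trace zero that is free from $\mathsf d$. The same reduction applies to $(\mathsf h,\mathsf d)$ with the same constant, and the remaining traces vanish by freeness. Hence the joint moments of $H$ and bounded functions of $D$ converge almost surely to those of $\mathsf h$ and the same functions of $\mathsf d$.

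Let $\chi_R(y)=y\mathbf 1_{|y|\le R}$. The matrices $H\chi_R(D)-zI$ are uniformly bounded in norm. By convergence of moments and (F2), almost surely,
\begin{equation}
\nu_{H\chi_R(D)-zI}\to\nu_{\mathsf h\chi_R(\mathsf d)-z}=\nu_{\mathsf u|\chi_R(\mathsf d)|-z}.
\end{equation}
A perturbation of normalised rank $p$ changes the distribution function of the singular values by at most $p$. This holds for matrices by interlacing, and for affiliated operators by the corresponding inequality for generalised singular values~\cite{fk}. The truncation has normalised rank $\Prob\{|\Delta|>R\}$ for the operator, and normalised rank tending almost surely to this value for the matrices. Letting $R\to\infty$ through the integers completes the proof.
\end{proof}

\subsection{Eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
(i) Fix $z\in\C$. By (F1), (F3), and Lemma~\ref{lem:sv}, it remains to prove uniform integrability of $\log$. At infinity, this follows from the strong law of large numbers and
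\begin{equation}
\int y^2\,\mathrm d\nu_{HD-zI}(y)\le\frac2N\sum_{s\le N}\Delta_s^2+2|z|^2.
\end{equation}

At zero, note that $HD-zI$ has the singular values $\sigma_i$ of $D-zH$, so Theorem~\ref{thm:small} applies with $B=-zH$. Fix $\eta\in(0,1/4)$ and put $k=\lceil\eta N\rceil$ and $\xi=5\log(5C_*/\eta)$. By Borel--Cantelli, almost surely for all large $N$,
\begin{equation}
\sum_{i\le k}\log^+(1/\sigma_i)\le k\xi.
\end{equation}
Fewer than $k$ singular values are then smaller than $e^{-\xi}$, and so
\begin{equation}
\int_{[0,e^{-\xi})}|\log y|\,\mathrm d\nu_{HD-zI}(y)\le\frac{k\xi}N\le10\eta\log\frac{5C_*}\eta.
\end{equation}
The right side tends to zero with $\eta$, which we take along a sequence. The finitely many remaining values of $N$ do not affect uniform integrability, since each $D-zH$ is almost surely invertible.

(ii) Apply Theorem~\ref{thm:growth} with $d=1$, weights $\Delta_s/r_+$, and the constant input $(c,x)=(0,r_+)$. Then $\Phi_n=(HD)^n$, so $\gamma_N=\rho(HD)$ by Gelfand's formula, and $\gsig=r_+$. This gives the upper bound. The lower bound follows from (i), since $r_+$ lies in the support of $\mu_\Delta$.

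(iii) Part (i) gives $\limsup_N\min_j|\lambda_j|\le r_-$ almost surely, which suffices if $r_-=0$. Otherwise, $(HD)^{-1}=D^{-1}H$ is similar to $HD^{-1}$. The upper bound in (ii) used no density, so it applies to $1/\Delta$. Hence, for every $\eta>0$, we have $\rho(HD^{-1})\le1/r_-+\eta$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
(i) By~\eqref{eq:ring}, $v^2=r^2F/(1-F)$. Thus $\mu_\Delta$ determines the function $F(v)$, hence the Stieltjes transform of $\Delta^2$ on the negative axis, and hence the symmetric law of $\Delta$.

For the semicircle law, the Stieltjes transform gives $\E[v/(\Delta^2+v^2)]=y$, where $y>0$ solves $y^2+vy=1$. Then $F=vy$ and $1-F=y^2$, so $r^2=vy=F$. This is the uniform law on the unit disc.

(ii) The Poisson kernel is an approximate identity, so $F(v)/v\to\pi f(0)$ as $v\downarrow0$. Hence $r(v)\to0$, and $F/r^2=(F/v)^2/(1-F)\to\pi^2f(0)^2$.

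(iii) As $v\to\infty$,
\begin{equation}
v^2(1-F)=1-\E\frac{\Delta^4}{\Delta^2+v^2}=1-\frac{\E\Delta^4+o(1)}{v^2}.
\end{equation}
Therefore $1-F\sim v^{-2}$ and $1-r^2\sim(\E\Delta^4-1)v^{-2}$.
\end{proof}

\end{document}
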